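# A SHORT PROOF OF CHEAP BOOTSTRAP VALIDITY FOR BAGGING VIA COUNTING REPEATS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cheap bootstrap builds a confidence interval for a bagged estimator from a fixed number of outer resamples. The main theorem of Roy Chowdhury and Lam (2025) states that, for bagged optimal values in stochastic optimization, this interval is asymptotically exact when the number of bags grows faster than the sample size. We give a short, complete proof that uses no limit theorem for U-statistics, V-statistics or the bootstrap. Two random bags rarely contain two repeated indices between them, and otherwise their nonlinear parts are orthogonal. This one observation covers the original data and the resamples, and bagging with and without replacement. It needs a second moment where the original theorem assumes a third.

## 1 INTRODUCTION

Bagging stabilizes an estimator by averaging its values over many random subsamples, called bags (Breiman 1996). In stochastic optimization, averaging the optimal values of subsampled problems estimates a lower bound on the true optimal value (Lam and Qian 2018). To attach a confidence interval to this estimate, Roy Chowdhury and Lam (2025) apply the *cheap bootstrap* of Lam (2022). They recompute the bagged estimator on $B$ resamples and use a Student-$t$ critical value with $B$ degrees of freedom. Their main result, Theorem 5, asserts asymptotically exact coverage for any fixed $B$ and bag size $k$, provided the number of bags $D$ and the sample size $n$ satisfy $D/n\to\infty$.

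The difficulty is that three layers of randomness are nested: the data, the resamples and the bags. The original argument takes the layers one at a time, with separate asymptotic results for each. Its central step is a projection under the empirical distribution, whose moments are random and must themselves be shown to converge.

Our contribution is a proof that handles the layers together. We subtract the same nonrandom linear function from every bag. The mean square of what remains is governed by the indices in two bags, and a union bound shows that it is negligible. This leaves a statement about sample means. The only limit theorems needed are the strong law of large numbers, the i.i.d. central limit theorem (CLT) and the basic facts of weak convergence.

Section 2 gives the setting and the earlier ideas on which we draw. Section 3 contains the entire proof and corrects a constant in the one-sided part of the original statement. Section 4 compares the proof with existing ones. The Appendix, which the main proof does not use, shows that the same count allows $k$ to grow with $n$.

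## 2 BAGGING IN STOCHASTIC OPTIMIZATION

### 2.1 Setting and Procedure

Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d., of which $\xi_1,\dots,\xi_n$ are observed, and let $Z^*=\min_{x\in\mathscr X}\mathbb E[h(x,\xi)]$. For $k\le n$, define the sample average approximation (SAA) value, its mean and its conditional mean by

$$H(y_1,\dots,y_k)=\min_{x\in\mathscr X}\frac1k\sum_{j=1}^k h(x,y_j),\qquad W_k=\mathbb E[H(\xi_1,\dots,\xi_k)],\qquad g_k(y)=\mathbb E[H(y,\xi_2,\dots,\xi_k)].$$

Put $M(y)=\sup_{x\in\mathscr X}|h(x,y)|$. As usual, $H$ and $M$ are taken to be measurable. Bounding the minimum by its value at any fixed $x$ and taking expectations gives the well-known inequality $W_k\le Z^*$ (Mak et al. 1999).

Algorithm 1 is the procedure of Roy Chowdhury and Lam (2025), written in terms of indices. We distinguish a *position* in a dataset from the *label* of the original observation stored there. Write $[n]=\{1,\dots,n\}$, and $\xi_a=(\xi_{a_1},\dots,\xi_{a_k})$ for $a\in[n]^k$.

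> **Algorithm 1: Cheap Bootstrap Interval in Index Form**
>
> 1. Set $J_0(p)=p$ for $p\in[n]$. For $b=1,\dots,B$, draw $J_b(1),\dots,J_b(n)$ independently and uniformly from $[n]$. Dataset $b$ stores $\xi_{J_b(p)}$ at position $p$.
> 2. To form a bag from dataset $b$, draw positions $p_1,\dots,p_k$ uniformly from $[n]$, either with or without replacement. The labels of the bag are $A=(J_b(p_1),\dots,J_b(p_k))$.
> 3. For $b=0,\dots,B$, let $\hat Z_b$ be the average of $H(\xi_A)$ over $D$ bags from dataset $b$.
> 4. With $S^2=B^{-1}\sum_{b=1}^B(\hat Z_b-\hat Z_0)^2$, return $I=[\hat Z_0\pm t_{B,1-\alpha/2}\,S]$.

Here $t_{B,\gamma}$ is the $\gamma$-quantile of the Student distribution $t_B$. The data, the maps $J_b$ and the position vectors of the bags are mutually independent.

### 2.2 Related Existing Arguments

Splitting a kernel into a linear part and an orthogonal remainder is due to Hoeffding (1948). The variance added by using finitely many random bags goes back to Blom (1976). Bootstrap consistency for the mean is due to Bickel and Freedman (1981) and Singh (1981). For U- and V-statistics it was established by Bickel and Freedman (1981) and Arcones and Giné (1992).

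The closest precedent for our method is Dehling and Wendler (2010, Lemma 3.7). For kernels of order two and mixing data, they keep the population decomposition inside the bootstrap and bound the remainder in unconditional mean square. We adopt that strategy. Csörgő and Nasari (2012) condition on the resampling weights instead of the data and need only second moments. Our conditioning on labels is in the same spirit.

Deriving a $t_B$ pivot from the joint limit of an estimator and its replicates is the idea of Lam (2022, Proposition 1 and Theorem 1). Bücher and Kojadinovic (2019) show that such joint limits are equivalent to conditional bootstrap consistency. What we add to these ideas is the count in Lemma 2, which treats every $k$, every $D$, both bagging schemes and all $B+1$ datasets at once.

A later preprint, RoyChowdhury and Lam (2026), treats general symmetric kernels with $k=o(n^{1/4})$ and $D$ growing faster than roughly $n/k$. We do not reprove that general result. We have not examined its proof, so the comparison in Section 4 leaves it out.

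## 3 THEORETICAL GUARANTEES

We work under two conditions.

**Assumption 1** $m^2:=\mathbb E[M(\xi)^2]<\infty$.

**Assumption 2** $\sigma_k^2:=k^2\operatorname{Var}(g_k(\xi))>0$.

Both follow from the hypotheses of Roy Chowdhury and Lam (2025), who assume the same non-degeneracy and $\mathbb E[M(\xi)^3]<\infty$. Since $|H(\xi_a)|\le k^{-1}\sum_jM(\xi_{a_j})$, we have

$$\|H(\xi_a)\|_2\le m\qquad\text{for every }a\in[n]^k, \tag{1}$$

whether or not the entries of $a$ are distinct. Let $f=g_k-W_k$. Then $\mathbb E[f(\xi)]=0$, and Jensen's inequality gives $|W_k|\le m$ and $\|f(\xi)\|_2\le m$. Define

$$X_j=kf(\xi_j),\qquad L_b=\frac1n\sum_{p=1}^nX_{J_b(p)},\qquad b=0,\dots,B.$$

The $X_j$ are i.i.d. with mean zero and variance $\sigma_k^2<\infty$. Their sample mean is $L_0$, and $L_1,\dots,L_B$ are its bootstrap replicates. We first find the joint limit of these means, and then show that $\hat Z_b-W_k$ is close to $L_b$.

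### 3.1 The Cheap Bootstrap for a Sample Mean

The following fact is known from the works in Section 2.2. We prove it to keep the argument self-contained.

**Lemma 1** (Joint Normality of Means) Under Assumptions 1 and 2, for fixed $k$ and $B$,

$$\sqrt n\,(L_0,\,L_1-L_0,\dots,L_B-L_0)\xrightarrow{d}\sigma_k(N_0,N_1,\dots,N_B),$$

where $N_0,\dots,N_B$ are independent standard normal variables.

*Proof.* Put $Y_j=(X_j-L_0)/\sqrt n$ for $j\in[n]$, so that $\sum_jY_j=0$. By the strong law, almost surely $\sum_jY_j^2\to\sigma_k^2$ and $X_n^2/n\to0$. The second limit gives $\max_j|Y_j|\to0$, and hence $\sum_j|Y_j|^3\to0$.

Given the data, the variables $\sqrt n(L_b-L_0)=\sum_pY_{J_b(p)}$, $b=1,\dots,B$, are i.i.d. Since $|e^{\mathrm iz}-1-\mathrm iz+z^2/2|\le|z|^3/6$ for real $z$, their conditional characteristic function satisfies

$$\varphi_n(u)=\Big(\frac1n\sum_{j=1}^ne^{\mathrm iuY_j}\Big)^n=\Big(1-\frac{u^2\sigma_k^2+o(1)}{2n}\Big)^n\to e^{-u^2\sigma_k^2/2}\quad\text{almost surely.}$$

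The characteristic function of the whole vector is $\mathbb E\big[e^{\mathrm iu_0\sqrt nL_0}\prod_{b=1}^B\varphi_n(u_b)\big]$. By bounded convergence, replacing the product by its constant limit changes this by $o(1)$. The CLT for $\sqrt nL_0$ then gives the limit $\exp\big(-\sigma_k^2\sum_{b=0}^Bu_b^2/2\big)$, and Lévy's continuity theorem finishes the proof. □

### 3.2 Passing to the Bagged SAA Estimator

The next lemma is the only place where bagging enters.

**Lemma 2** (Linearization of Bagged Estimators) Under Assumption 1, for either bagging scheme, all $n\ge k$, all $D\ge1$ and each $b=0,\dots,B$,

$$\mathbb E\big[(\hat Z_b-W_k-L_b)^2\big]\le\frac{m^2}{D}+\frac{32k^4(k+2)^2m^2}{n^2}.$$

*Proof.* Define the remainder

$$R(y_1,\dots,y_k)=H(y_1,\dots,y_k)-W_k-\sum_{j=1}^kf(y_j).$$

By (1), $\|R(\xi_a)\|_2\le(k+2)m$ for every $a\in[n]^k$. Because $H$ is symmetric and $f(\xi)$ has mean zero,

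$$\mathbb E[R(\xi_1,\dots,\xi_k)\mid\xi_j]=g_k(\xi_j)-W_k-f(\xi_j)=0,\qquad j=1,\dots,k. \tag{2}$$

*Step 1: Reduction to two bags.* Let $A,A'$ be the labels of two bags drawn independently from dataset $b$, and let $\mathcal G$ be the $\sigma$-field generated by the data and $J_b$. Given $\mathcal G$, the bags are i.i.d. and each single position is uniform on $[n]$. Hence

$$\mathbb E[\hat Z_b\mid\mathcal G]-W_k-L_b=\mathbb E[R(\xi_A)\mid\mathcal G].$$

The square of the right side is $\mathbb E[R(\xi_A)R(\xi_{A'})\mid\mathcal G]$. Adding the conditional variance of $\hat Z_b$ and taking expectations gives

$$\mathbb E\big[(\hat Z_b-W_k-L_b)^2\big]=\frac1D\,\mathbb E\big[\operatorname{Var}(H(\xi_A)\mid\mathcal G)\big]+\mathbb E[R(\xi_A)R(\xi_{A'})]. \tag{3}$$

The labels are independent of the data, so the first term is at most $m^2/D$ by (1).

*Step 2: Fewer than two repeats contribute nothing.* Fix a value $(a,a')$ of $(A,A')$ and list its $2k$ entries in order. Call an entry a *repeat* if it equals an earlier entry.

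Suppose there is at most one repeat. Then the two tuples share at most one label, and one of them, say $a$, has $k$ distinct entries. By (2) and the independence of the observations, $\mathbb E[R(\xi_a)\mid\xi_{a'}]=0$, so $\mathbb E[R(\xi_a)R(\xi_{a'})]=0$. Applying the Cauchy–Schwarz inequality to all other values of $(a,a')$, we obtain

$$\mathbb E[R(\xi_A)R(\xi_{A'})]\le(k+2)^2m^2\;\mathbb P(\text{at least two repeats}). \tag{4}$$

*Step 3: Two repeats are rare.* Reveal the $2k$ positions one at a time, each with its label, and condition on those revealed so far. Under either scheme, the next position is uniform on a subset of $[n]$ that contains every unseen position. It is therefore unseen with probability at least $1-2k/n$.

An unseen position has a new label if $b=0$, and a label uniform on $[n]$ if $b\ge1$. In both cases it produces a repeat with probability at most $2k/n$. So each entry is a repeat with conditional probability at most $4k/n$, and a union bound over pairs of entries gives

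$$\mathbb P(\text{at least two repeats})\le\binom{2k}{2}\Big(\frac{4k}{n}\Big)^2\le\frac{32k^4}{n^2}. \tag{5}$$

Substituting (4) and (5) into (3) proves the lemma. □

The coverage guarantee now follows.

**Theorem 1** (Validity of the Cheap Bootstrap with Finitely Many Bags) Suppose Assumptions 1 and 2 hold, $k,B\ge1$ are fixed, and $D=D_n$ satisfies $D_n/n\to\infty$. Then, for bagging with or without replacement and all $\alpha,\beta\in(0,1)$, as $n\to\infty$,

$$\mathbb P(W_k\in I)\to1-\alpha\qquad\text{and}\qquad\mathbb P\big(\hat Z_0-t_{B,1-\beta}\,S\le W_k\le Z^*\big)\to1-\beta.$$

*Proof.* By Lemma 2, $\sqrt n(\hat Z_b-W_k-L_b)\to0$ in $L^2$ for each $b$. Lemma 1 and Slutsky's theorem then give

$$\sqrt n\,(\hat Z_0-W_k,\,\hat Z_1-\hat Z_0,\dots,\hat Z_B-\hat Z_0)\xrightarrow{d}\sigma_k(N_0,\dots,N_B).$$

Since $\sigma_k>0$, it follows that $\mathbb P(S=0)\to0$. By the continuous mapping theorem,

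$$\frac{\hat Z_0-W_k}{S}\xrightarrow{d}\frac{N_0}{\sqrt{B^{-1}\sum_{b=1}^BN_b^2}}\sim t_B.$$

Both claims follow because $t_B$ is continuous and symmetric and $W_k\le Z^*$. □

This proves Theorem 5 of Roy Chowdhury and Lam (2025) under a weaker moment condition, with one correction. Their second display gives $1-\alpha$ as the limiting probability that the lower endpoint of $I$ is at most $W_k$. That endpoint corresponds to $\beta=\alpha/2$, so the limit is in fact $1-\alpha/2$. The endpoint is thus a valid but conservative lower bound at level $1-\alpha$. Taking $\beta=\alpha$ gives the limit $1-\alpha$ exactly.

Apart from the inequality $W_k\le Z^*$, the proof uses only the symmetry of $H$ and the bound (1). Coverage of $W_k$ therefore holds for any kernel with these two properties. The proof also covers complete bagging ($D=\infty$), for which the first term in (3) is absent.

## 4 COMPARISON WITH EXISTING PROOFS

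Table 1 lists the ingredients of the original argument and what takes their place. That argument gives its bootstrap CLT as a sketch, and for finitely many bags it points to DiCiccio and Romano (2022). Section 3 leaves no corresponding step to a reference.

Table 1: Ingredients of the two proofs.

| Roy Chowdhury and Lam (2025) | This paper |
|---|---|
| Cited CLTs for complete U- and V-statistics | The i.i.d. CLT and Lemma 2 with $b=0$ |
| Hájek projection under the empirical distribution | The same Lemma 2 with $b\ge1$ |
| Convergence of the V-statistics that give the moments of that projection | The strong law for $X_j$ and $X_j^2$ |
| Berry–Esseen theorem, with a third moment | A Taylor bound for $e^{\mathrm iz}$ |
| Comparison of U- and V-statistics, before and after resampling | Not needed |
| Cited finite-$D$ approximation and bootstrap CLT for incomplete U-statistics | The first term in (3) |
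| Conditional Slutsky theorem | The ordinary Slutsky theorem |

One could also assemble Theorem 1 from Hoeffding's CLT, the bootstrap CLT of Arcones and Giné (1992), a Monte Carlo variance bound and Theorem 1 of Lam (2022). That derivation is brief only because the bootstrap CLT contains the difficulty.

The closest proofs of such a bootstrap CLT have more steps than Lemma 2. Dehling and Wendler (2010), who also have dependence to handle, first bound the remainder for the original sample. They then treat the bootstrap remainder by cases, according to how four indices fall into resampled blocks. Csörgő and Nasari (2012) work with products of multinomial weights and separate out the diagonal terms. Both develop the argument for complete statistics of order two, so the order $k$ and the finite bagging require further steps. In Lemma 2, all patterns of coinciding indices that can contribute, from either layer of resampling, lie in the single event bounded in (5). None of them has to be enumerated.

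## A APPENDIX

For the SAA kernel, the same count also handles a growing bag size. The range $k=o(\sqrt n)$ and the device of replacing observations by independent copies appear in the CLTs of Lam and Qian (2018), who also give sufficient conditions for $\liminf_k\sigma_k>0$.

**Theorem 2** (Growing Bag Size) Suppose Assumption 1 holds and $B$ is fixed. Let $k=k_n$ and $D=D_n$ satisfy $k^2/n\to0$, $kD/n\to\infty$ and $\liminf_n\sigma_{k_n}>0$. Then the conclusions of Theorem 1 hold.

*Proof.* Changing one argument from $y$ to $y'$ changes $H$, and hence $f$, by at most $(M(y)+M(y'))/k$. So replacing one argument by another observation moves $H$ by at most $2m/k$ in $L^2$, and moves $R$ by at most $4m/k$. It also follows that $|X_j|\le M(\xi_j)+m$. We bound the two terms of (3) afresh.

For the first term we use the inequality of Efron and Stein (1981): the variance of a square-integrable symmetric function of i.i.d. variables is at most half the sum of the mean square changes caused by redrawing each variable. It gives $\operatorname{Var}(H(\xi_1,\dots,\xi_k))\le2m^2/k$. If $a$ contains $r\le k$ repeats, replacing them by fresh observations shows that

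$$\mathbb E[(H(\xi_a)-W_k)^2]\le\frac{4m^2}{k}+\frac{8m^2r^2}{k^2}\le\frac{(4+8r)m^2}{k}.$$

By Step 3, the expected number of repeats within $A$ is at most $4k^2/n$. The first term of (3) is therefore $O(1/(kD))$.

For the second term, suppose $(a,a')$ contains $r\ge2$ repeats. At most $2r$ entries carry a label that occurs more than once. Given the observations with those labels, $R(\xi_a)$ and $R(\xi_{a'})$ are independent. Each conditional mean has $L^2$ norm at most $8mr/k$, because replacing those entries by distinct fresh observations makes it zero. Hence

$$\big|\mathbb E[R(\xi_a)R(\xi_{a'})]\big|\le\frac{64m^2r^2}{k^2}\le\frac{256m^2}{k^2}\binom r2.$$

By Step 2, the final bound also holds for $r\le1$. The sum over pairs in Step 3 shows that $\binom r2$ has expectation at most $32k^4/n^2$ for $(A,A')$. The second term of (3) is thus $O(k^2/n^2)$, and (3) is $o(1/n)$.

It remains to extend Lemma 1. Since $\sigma_k\le2m$, we may argue along subsequences on which $\sigma_k\to\sigma>0$. The bound $|X_j|\le M(\xi_j)+m$ makes $X_1^2$ uniformly integrable in $n$. This gives Lindeberg's condition, so $\sqrt nL_0\xrightarrow{d}\sigma N_0$ and $\max_j|X_j|/\sqrt n\xrightarrow{p}0$. By truncation and Chebyshev's inequality, it also gives $n^{-1}\sum_jX_j^2\xrightarrow{p}\sigma^2$. The proof of Lemma 1 now applies with $\sigma$ in place of $\sigma_k$ and convergence in probability in place of almost sure convergence. The proof of Theorem 1 then applies as before. □
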